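# Learning Saddle Points In Large Populations With Best Responses To Smoothed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that first-order payoff smoothing can make a population with a best response component converge to a nondegenerate saddle point of a potential game, from a set of initial conditions of positive measure. For every even number $n\ge 8$ of strategies, we exhibit an open set of interior equilibria and Hessians with $n-4$ directions of ascent. For almost every member of this set, the conclusion holds for all $C^4$ potentials with that equilibrium and Hessian, and for all smoothing rates. It also holds for any positive weight on best response in a mixture with impartial pairwise comparison and separable excess payoff rules. In affine examples, neither unsmoothed best response nor Smith's rule with smoothing behaves this way. The proof uses KAM tori of a Hamiltonian limit.

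## I. Introduction

Population games describe how many agents revise their strategies in response to payoffs [2]. When agents average the payoffs they observe, passivity methods still give convergence guarantees [3]–[6]. Hankins, Certório, Jeng and Martins [1] extended these methods to dynamics that mix continuous rules with best response. For pure smoothing, their framework covers potential games that need not be concave. The Nash set of such a game may contain saddle points of the potential, so it is natural to ask whether the population can learn one.

Existing results suggest that this almost never happens. In almost every finite potential game, best response dynamics reach pure equilibria from almost every initial state [7]. Gradient methods almost always avoid strict saddles, with or without momentum [8], [9]. The recent Lyapunov theory in [6] certifies stability of potential maximizers under anticipatory payoffs. To our knowledge, saddle avoidance has not been examined when best response and smoothing act together.

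We prove that it fails. Under the conditions of Theorem 1, a set of initial states and smoothed payoffs of positive measure converges to a saddle. The exponential rate is exactly $(\alpha+\mu)/3$, where $\alpha$ is the best response weight and $\mu$ is the smoothing rate. The solutions are unique, so tie-breaking plays no part. Near the saddle, the rescaled closed loop is asymptotically Hamiltonian, and cycling through the best responses stabilizes the ascent directions, much as vibration stabilizes Kapitza's pendulum.

Several ingredients have precedents. Hamiltonian structure appears in momentum methods of this form [10] and in zero-sum best response dynamics [11]. A factor of one third governs chattering in scalar relay systems [12]. KAM theory with decaying perturbations is studied in [16]; we use a volume argument instead.

**Notation:** We write $A^\top$ for the transpose, $e_k$ for the standard basis vectors, and $\mathbf 1$ for the vector of ones. Measure means Lebesgue measure.

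## II. Framework and Evolutionary Dynamics

Strategies are labeled $0,\dots,n-1$ modulo $n$. The population state $x$ lies in the simplex $\mathbb X$, whose tangent space is $\mathbb{TX}:=\{z:\mathbf 1^\top z=0\}$. The best response map is $\mathfrak B(p):=\arg\max_{x\in\mathbb X}x^\top p$. Following [1], for weights $\alpha,\beta\ge0$ we consider absolutely continuous solutions of

$$\dot x=\alpha(y-x)+\beta\mathcal V(x,p),\qquad y\in\mathfrak B(p),\tag{EDIM}$$

where $\mathcal V_i:=\sum_j(x_j\mathcal T_{ji}-x_i\mathcal T_{ij})$ for a learning rule $\mathcal T$.

**Assumption 1.** The rule has the form
$$\mathcal T_{ij}(x,p)=T_j^{\rm IPC}(p_j-p_i)+T_j^{\rm SEPT}(p_j-p^\top x),$$
where the functions $T_j^{\rm IPC}$ and $T_j^{\rm SEPT}$ are nonnegative, locally Lipschitz, and zero on $(-\infty,0]$.

This covers all conic combinations of impartial pairwise comparison and separable excess payoff target rules. Examples are Smith's rule $[p_j-p_i]_+$ and the Brown–von Neumann–Nash rule $[p_j-p^\top x]_+$. The assumption gives $\mathcal V(x,0)=0$ and, for bounded payoffs,

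$$|\mathcal V(x,p)-\mathcal V(\tilde x,\tilde p)|\le C\big(|p-\tilde p|+|p|\,|x-\tilde x|\big).\tag{1}$$

Adding a multiple of $\mathbf 1$ to $p$ does not change (EDIM), so we take payoffs in $\mathbb{TX}$.

## III. Payoff Mechanism And Saddle Equilibria

### A. Smoothed Potential Games

Let $f:\mathbb X\to\mathbb R$ be a $C^4$ potential, with gradient $\nabla f$ taken in $\mathbb{TX}$. For $\gamma,\mu>0$, payoffs evolve by

$$\dot p=\gamma\nabla f(x)-\mu p.\tag{FOPM}$$

This is the first-order payoff modification of [1] without feedthrough. We treat $p(0)$ as part of the initial condition. Corollary 1 addresses the convention $p(0)=0$ used in [1].

Let $x^*$ be an interior Nash equilibrium, so that $\nabla f(x^*)=0$. Write

$$f(x^*+z)=f(x^*)-\tfrac12z^\top Az-g(z)+O(|z|^4),$$

with $A$ symmetric on $\mathbb{TX}$ and $g$ a cubic form. We always assume that $A$ is invertible, and we call $\lambda:=(A,x^*)$ the **type** of the equilibrium. The equilibrium is a **saddle** when $A$ is indefinite. Negative eigenvalues of $A$ give directions of ascent.

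The game is **affine** when $\nabla f(x)=-A(x-x^*)$. In that case $x^*$ has the lowest potential of all Nash equilibria. Indeed, at any other equilibrium $\bar x$, with $p=\nabla f(\bar x)\neq0$,
$$2\big(f(\bar x)-f(x^*)\big)=U(p)>0,\qquad U(p):=\max_ip_i-p^\top x^*.$$

### B. Each Ingredient Alone Avoids Saddles

**Proposition 1.** Let $x^*$ be a saddle of an affine game.

a) Under unsmoothed best response ($\beta=0$ and $p=\nabla f(x)$), the initial states from which some solution converges to $x^*$ lie in a Lipschitz graph over the positive eigenspace of $A$. Hence they form a null set.

b) Suppose that $x^*=\mathbf 1/n$, $\alpha=0$, $\beta>0$, and $\mathcal T$ is Smith's rule. Under (FOPM), the initial conditions from which $x$ converges to $x^*$ form a null set.

**Proof:** For a), take $\alpha=1$, $z=x-x^*$ and $K=\frac12z^\top Az$. Then $\dot K=-U(p)-2K$ and $U(p)\ge|z|/C$. If $z\to0$, then eventually $\dot K\le-|z|/(2C)$, and so $K\ge0$. Since $\sqrt K=O(|z|)$, both $K$ and $z$ vanish after a finite time.

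For two such solutions, put $D=\frac12(z-\tilde z)^\top A(z-\tilde z)$. Monotonicity of $\mathfrak B$ gives
$$\dot D=-(p-\tilde p)^\top(y-\tilde y)-2D\le-2D.$$
Thus $e^{2t}D$ is nonincreasing and eventually zero, so $D(0)\ge0$. This is the Lipschitz graph condition.

For b), $\mathcal V(x^*,p)=p$, and the Lipschitz constant of $\mathcal V(x,p)-p$ tends to zero near $(x^*,0)$. The linear part of the closed loop has characteristic equations $s^2+\mu s+\beta\gamma a=0$, with $a$ an eigenvalue of $A$. It is hyperbolic and has an unstable root. By the Lipschitz stable manifold theorem, the local stable set is null. The flow is locally bi-Lipschitz, so the global stable set is null too. $\square$

## IV. The Hamiltonian Limit

From now on, $\alpha>0$ and $\sigma:=(\alpha+\mu)/3$.

### A. Rescaling

For $\tau_0>0$, set $\tau:=\tau_0e^{\sigma t}$, $\varepsilon:=\alpha/(\sigma\tau)$ and $\ell:=2-\mu/\sigma=\alpha/\sigma-1$. Define $P,Z\in\mathbb{TX}$ by

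$$p=\frac{\alpha\gamma}{\sigma^2\tau^2}P,\qquad x-x^*=\varepsilon\tilde Z,\qquad\tilde Z:=Z+\frac{\ell}{\tau}A^{-1}P.\tag{2}$$

**Proposition 2.** In these variables, the closed loop is

$$\frac{dP}{d\tau}=-AZ-\varepsilon\nabla g(Z)+\mathcal R_1,\qquad\frac{dZ}{d\tau}=y-x^*+\mathcal R_2,\qquad y\in\mathfrak B(P).\tag{3}$$

The remainders $\mathcal R_i(\tau,P,Z)$ are continuous. For bounded $(P,Z)$, they and their Lipschitz constants in $(P,Z)$ are $O(\tau^{-2})$.

**Proof:** Substitution gives
$$\frac{dP}{d\tau}=\frac\ell\tau P+\frac1\varepsilon\nabla f(x^*+\varepsilon\tilde Z),\qquad\frac{d\tilde Z}{d\tau}=y-x^*-\frac\ell\tau\tilde Z+\frac\beta\alpha\mathcal V.$$
Taylor's formula yields the first equation of (3), since the term $\ell P/\tau$ cancels. Differentiating $Z=\tilde Z-\ell\tau^{-1}A^{-1}P$ yields the second, with
$$\mathcal R_2=\frac{\ell-\ell^2}{\tau^2}A^{-1}P+\frac\ell\tau A^{-1}\big(\varepsilon\nabla g(Z)-\mathcal R_1\big)+\frac\beta\alpha\mathcal V.$$
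The bounds follow from $f\in C^4$ and (1). $\square$

The **frozen system** is (3) with $\varepsilon$ held constant and the remainders deleted. It is Hamiltonian, with energy
$$\mathcal E_\varepsilon(P,Z):=U(P)+\tfrac12Z^\top AZ+\varepsilon g(Z).$$
For $\varrho>0$,

$$\mathcal E_\varepsilon(\varrho^2P,\varrho Z)=\varrho^2\mathcal E_{\varrho\varepsilon}(P,Z),\tag{4}$$

and this dilation maps orbits of $\mathcal E_{\varrho\varepsilon}$ to orbits of $\mathcal E_\varepsilon$.

### B. A Cyclic Orbit

Let $n\ge8$ be even, $x^*=\mathbf 1/n$, $\theta:=2\pi/n$ and $c_m:=\cos m\theta$. For $\kappa,\eta>0$, consider the circulant matrix

$$A_{jk}=\frac1n\sum_{m=1}^{n-1}a_me^{-i(j-k)m\theta},\qquad a_m=\begin{cases}1/2,&m=1,\ n-1,\\ \kappa,&m=n/2,\\-\eta,&\text{otherwise.}\end{cases}\tag{5}$$

On $\mathbb{TX}$, it has three positive and $n-4$ negative eigenvalues. Put $\bar a:=\frac1n\sum_ma_m$.

**Proposition 3.** For $\kappa$ in a compact subset of $(0,\infty)$ and small $\eta$, the frozen system with $\varepsilon=0$ has an orbit $\Gamma$ of period $n$ and positive energy, on which $P\ne0$ and $Z\neq0$. Strategy $k$ is the unique best response for $|\tau-k|<\frac12$. At $\tau=k+\frac12$, only $k$ and $k+1$ are optimal, and $\frac d{d\tau}(P_{k+1}-P_k)=\bar a>0$.

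**Proof:** Let $b_m:=\frac12\cot(m\theta/2)$. For $|\tau|\le\frac12$, define
$$P_j(\tau):=\frac1n\sum_{m=1}^{n-1}a_m\zeta_m(\tau)e^{-ijm\theta},\qquad\zeta_m(\tau):=\frac18-\frac{\tau^2}2+b_m^2+ib_m\tau,$$
and let $Z:=-A^{-1}dP/d\tau$. Then $dZ/d\tau=e_0-x^*$.

At $\tau=\pm\frac12$, the function $\zeta_m$ and its derivative equal, respectively, $b_m$ and $i$ times
$$b_m\pm\frac i2=\frac{e^{\pm im\theta/2}}{2\sin(m\theta/2)}.$$
Hence $P_j(\tau+1):=P_{j-1}(\tau)$ defines a $C^1$ periodic extension. The same identities show that, at $\tau=\frac12$, the difference $P_1-P_0$ equals $-\frac in\sum_ma_mb_m=0$ and has derivative $\bar a$.

For $\eta=0$, the formula for $P$ reduces to
$$nP_j=\operatorname{Re}(\zeta_1e^{-ij\theta})+\kappa(-1)^j\Big(\frac18-\frac{\tau^2}2\Big).$$
We have $|\arg\zeta_1|\le\theta/2$, with equality only at $\tau=\pm\frac12$. So the first term has exactly the asserted maximizers. The second term is maximal at $j=0$ and vanishes at the endpoints. This ordering persists for small $\eta$, because the endpoint ties are exact and transversal.

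Since $\zeta_1$ and its derivative never vanish, neither do $P$ and $Z$. Finally, $\frac d{d\tau}P^\top Z=U(P)-Z^\top AZ$. Averaging over a period shows that the energy is $\frac32$ times the mean of $U(P)$, which is positive. $\square$

**Proposition 4.** Let $d:=n-2$. There is an open interval of $\kappa$ such that, for each small $\eta>0$, the nontrivial Floquet multipliers of $\Gamma$ are $e^{\pm in\phi_1},\dots,e^{\pm in\phi_d}$ with real analytic $\phi_j(\kappa)\in(0,\pi)$. The functions $1,\phi_1,\dots,\phi_d$ of $\kappa$ are linearly independent over $\mathbb R$.

**Proof:** *Characteristic equation.* Let $\xi_k:=e_{k+1}-e_k$, and let $Y_k$ be the first variation of $P$ at time $k+\frac12$. The switch is advanced by $\xi_k^\top Y_k/\bar a$, so
$$Y_{k+1}-2Y_k+Y_{k-1}=-\bar a^{-1}A\xi_k\xi_k^\top Y_k.$$
Let $S$ be the cyclic shift. The recurrence for $S^{-k}Y_k$ is autonomous, and $S^n$ is the identity. The multipliers are therefore the $n$-th powers of the $2n-2$ roots $e^{i\phi}$ of
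$$\det\big(2-e^{i\phi}S-e^{-i\phi}S^{-1}-\bar a^{-1}A\xi_0\xi_0^\top\big)=0,$$
where the determinant is taken on $\mathbb{TX}$. In the Fourier basis, the rank-one determinant formula turns the left side into
$$\Big(\prod_{m=1}^{n-1}4\sin^2\frac{\phi-m\theta}2\Big)\Big(1-\frac1{n\bar a}\sum_{m=1}^{n-1}\frac{a_m\sin^2(m\theta/2)}{\sin^2((\phi-m\theta)/2)}\Big).$$
Put $c=\cos\phi$ and pair $m$ with $n-m$. The second factor becomes $(c-1)h(c)/(n\bar a)$, where

$$h(c):=\sum_{m=1}^{n-1}a_m\frac{c+1-c_m-c_m^2}{(c-c_m)^2}.\tag{6}$$

The term with $m=n/2$ is $\kappa/(1+c)$. The determinant is a polynomial of degree $n-1$ in $c$, and its root $c=1$ gives the two trivial multipliers. It suffices to find $n-2$ zeros of $h$ in $(-1,1)$.

*Location of the zeros.* Let $h_0$ denote $h$ at $\eta=0$. For $-1<c<c_1$, put $v:=(1+c)/(c_1-c)$, which increases from $0$ to $\infty$. Then
$$(1+c)h_0(c)=\kappa-v\big(c_1-(1-c_1)v\big).$$
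The subtracted term attains its maximum $\kappa^*$ only at $c=\bar c$, where
$$\kappa^*=\frac{c_1^2}{4(1-c_1)},\qquad\bar c=\frac{c_1^2+2c_1-2}{2-c_1}.$$
Since $1/\sqrt2\le c_1<1$,
$$(2-c_1)(c_2-\bar c)=c_1(2c_1-1)(1-c_1)>0,$$
$$(2-c_1)(\bar c-c_3)=2(1-c_1^2)(4c_1-1-2c_1^2)>0.$$

Take $\kappa$ in a compact interval slightly below $\kappa^*$. Then $h_0$ changes sign twice in $(c_3,c_2)$ and is positive at $c_2,\dots,c_{n/2-1}$. For small $\eta>0$, the two sign changes persist. Moreover, $h\to-\infty$ on both sides of each of $c_2,\dots,c_{n/2-1}$, which creates two more zeros near each of these points. The total is $2+2(n/2-2)=n-2$. All zeros are therefore simple, and analytic in $\kappa$.

*Independence.* The zeros solve $G(c)=\kappa$, where $G:=\kappa-(1+c)h$ is a rational function of degree $n-2$ that does not depend on $\kappa$. At infinity,
$$G(c)=G(\infty)-\frac1c\sum_{m\ne n/2}a_m(2-c_m)(1+c_m)+O(c^{-2}).$$
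The sum is positive for small $\eta$. So exactly one branch of $G^{-1}$ is unbounded as $\kappa\to G(\infty)$.

Suppose that $\sum_jk_j\phi_j$ is constant, with real $k_j$, and fix $j$. Away from its critical values and from $G(\pm1)$, $G(\infty)$ and $\infty$, the map $G$ is a connected covering. We can thus continue the relation analytically in $\kappa$ until $\cos\phi_j$ is the unbounded branch. As $\kappa\to G(\infty)$, we then have $|\operatorname{Im}\phi_j|\to\infty$, while the other imaginary parts stay bounded. Hence $k_j=0$. $\square$

### C. Return Map And KAM Tori

Fix a small $\eta$. By independence, we can choose $\kappa$ so that the $2d$ multipliers in Proposition 4 are distinct and different from $\pm1$. Dilate $\Gamma$ to energy one. Let $\Sigma$ be a small dilation-invariant neighborhood, in the hyperplane $\{P_0=P_1\}$, of its switch from $0$ to $1$.

For nearby types $\lambda$ and small $\delta$, the frozen system with energy $\mathcal E_\delta$ has a return map $\Phi_{\lambda,\delta}$ on $\Sigma\cap\{\mathcal E_\delta=1\}$. It is a composition of $n$ transversal transition maps of polynomial Hamiltonians, and consecutive Hamiltonians agree on the switching hyperplane between them. Thus $\Phi_{\lambda,\delta}$ is symplectic, and analytic in the state and in $(\lambda,\delta)$.

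A fixed point with simple nonreal multipliers on the unit circle keeps these properties under small symplectic perturbations. So there is an open box $\mathbb O$ of types around the chosen one, all with $n-4$ ascent directions, on which analytic Darboux coordinates $w\in\mathbb C^d$ give
$$\Phi_{\lambda,0}(w)=\big(e^{i\omega_j(\lambda)}w_j\big)_{j=1}^d+O(|w|^2).$$
We choose these coordinates first at $\delta=0$, where $g$ plays no part, and then extend them analytically in $\delta$. Along the family (5), $\omega_j=\pm n\phi_j$ modulo $2\pi$. Hence $1,\omega_1,\dots,\omega_d$ are linearly independent on $\mathbb O$.

**Definition 1.** A **KAM torus** is an invariant analytic Lagrangian torus on which the map is analytically conjugate to a Diophantine rotation. A type $\lambda\in\mathbb O$ is **good** if, in every neighborhood of $w=0$, the KAM tori of $\Phi_{\lambda,0}$ contained in it have a union that is not null.

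We use the following published result. It is the KAM theorem under Rüssmann's nondegeneracy condition [13], [14], transferred from flows to maps by the analytic suspension theorem of [15].

**KAM theorem.** Let $H$ be real analytic near a compact box $\mathbb D$ of actions, and suppose that the image of $\nabla H$ lies in no affine hyperplane. Let $\hat\Phi_r$ be an analytic family of exact symplectic maps, defined for actions near $\mathbb D$, with $\hat\Phi_0(I,\vartheta)=(I,\vartheta+\nabla H(I))$. Then, outside a set whose measure tends to zero with $r$, every point with $I\in\mathbb D$ lies on a KAM torus of $\hat\Phi_r$ that is a graph over the angles.

**Proposition 5.** Almost every type in $\mathbb O$ is good. So is the type (5), for almost every $\kappa$ for which it belongs to $\mathbb O$.

**Proof:** We use the standard device of treating parameters as actions. Let $\lambda$ range over a compact box in $\mathbb O$. For the second claim, use $\kappa$ in place of $\lambda$ throughout.

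The map $w\mapsto r^{-1}\Phi_{\lambda,0}(rw)$ is a near-identity symplectic map followed by the rotation through $\omega(\lambda)$. In real canonical coordinates $w=(u,v)$, the first factor has an analytic generating function $u^\top\bar v+r\mathcal S(u,\bar v,\lambda,r)$ on any fixed ball, for small $r$. Adjoin angles $\psi$ conjugate to $\lambda$, and consider the map generated by
$$u^\top\bar v+\psi^\top\bar\lambda+r\mathcal S(u,\bar v,\bar\lambda,r).$$
Follow it by the time-one map of
$$H:=\omega(\lambda)^\top I+\textstyle\sum_j\lambda_j^q,\qquad I_j:=|w_j|^2/2.$$
The resulting map $\hat\Phi_r$ is exact symplectic. It fixes $\lambda$, commutes with translations of $\psi$, and acts on $w$ as $r^{-1}\Phi_{\lambda,0}(r\,\cdot)$.

Choose the integer $q$ so that no nonzero combination of the $\lambda_j^{q-1}$ lies in the span of $1,\omega_1,\dots,\omega_d$. That span is finite-dimensional, so every large $q$ works. An affine relation among the components of $\nabla H$ extends to $I=0$, where it reads
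$$k^\top\omega(\lambda)+q\textstyle\sum_jl_j\lambda_j^{q-1}=\text{constant}.$$
This forces $l=0$ and then $k=0$. The KAM theorem therefore applies with actions $(I,\lambda)$ and $I\in[1,2]^d$.

On each resulting torus, $\lambda$ is constant because orbits are dense. The torus is a Lagrangian graph, so $I$ does not depend on $\psi$. It is thus the product of an invariant Lagrangian torus $\Theta$ in $w$-space with the $\psi$-torus. Translations of $\psi$ commute with a minimal rotation, so they are rotations in the linearizing coordinates. The motion on $\Theta$ is the quotient rotation, which is again Diophantine.

After undoing the scaling, $\Theta$ is a KAM torus of $\Phi_{\lambda,0}$ within $O(r)$ of the origin. Fubini's theorem and $r\to0$ finish the proof. $\square$

## V. Main Results

The tori are not invariant under (3). The next lemma bounds the drift away from them.

**Lemma 1.** Fix a good type and a cubic form $g$, and write $\Phi_\delta:=\Phi_{\lambda,\delta}$ for $\delta$ in a small closed interval around zero. For every small closed ball $W$ centered at $w=0$, there are $L>0$ and an $L$-Lipschitz function $\Lambda(w,\delta)\in[0,1]$ such that:

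a) $\Lambda=1$ whenever $w\notin W$;

b) $\mathcal K:=\{w:\Lambda(w,0)=0\}$ has positive measure;

c) $\Lambda(\Phi_\delta^{-1}(w),\delta)\le\Lambda(w,\delta)+L\big(\Lambda(w,\delta)^3+\delta^2\big)$ for $w\in W$.

**Proof:** Let $\Theta$ be a KAM torus of $\Phi_0$ in the interior of $W$. Choose symplectic coordinates $(\vartheta,J)$ near it with $\Theta=\{J=0\}$ and $\Phi_0(\vartheta,0)=(\vartheta+\varpi,0)$. The map $\Phi_\delta$ is symplectic on a ball, hence exact. Near $\Theta$ it is therefore given by
$$J=\bar J+\partial_\vartheta\mathcal S,\qquad\bar\vartheta=\vartheta+\varpi+\partial_{\bar J}\mathcal S,$$
with a smooth function $\mathcal S$, periodic in $\vartheta$, of the form
$$\mathcal S=\delta\mathcal S_0(\vartheta)+\delta\mathcal S_1(\vartheta)^\top\bar J+\bar J^\top\mathcal S_2(\vartheta)\bar J+O(|\bar J|^3+\delta^2).$$

We perform two averaging steps. Since $\varpi$ is Diophantine, the equation $\chi(\vartheta+\varpi)-\chi(\vartheta)=Q(\vartheta)$ has a smooth solution whenever $Q$ is smooth with mean zero.

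First take $Q$ to be $\mathcal S_0$ minus its mean, and replace $J$ by $J+\delta\nabla\chi(\vartheta)$. This exact symplectic change makes $\mathcal S_0$ constant. In the new coordinates,
$$\bar J=J-\partial_\vartheta\big(\delta\mathcal S_1^\top J+J^\top\mathcal S_2J\big)+O(|J|^3+\delta^2),\qquad\bar\vartheta=\vartheta+\varpi+O(|J|+|\delta|).$$
Next take $Q=\partial_\vartheta(\delta\mathcal S_1^\top J+J^\top\mathcal S_2J)$, which has mean zero, and solve coefficient by coefficient. Then $\tilde J:=J+\chi(\vartheta,J,\delta)$ changes by $O(|\tilde J|^3+\delta^2)$ under $\Phi_\delta$ and under its inverse.

For large $N$, take $\min\{1,N(|\tilde J|+|\delta|)\}$ near $\Theta\times\{0\}$ and extend it by $1$. For some integer $L$, this function is $L$-Lipschitz and satisfies a) and c). It vanishes on $\Theta\times\{0\}$.

For each integer $L$, let $\Lambda_L$ be the infimum of all $L$-Lipschitz functions into $[0,1]$ that satisfy a) and c). It has the same properties, because $u\mapsto u+Lu^3$ is continuous and increasing. The compact sets $\{\Lambda_L(\cdot,0)=0\}$ cover all the tori $\Theta$. Since the type is good, one of these sets has positive measure. $\square$

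**Theorem 1.** Let $n\ge8$ be even, and let $(A,x^*)\in\mathbb O$ be good, as almost every type in $\mathbb O$ is. Let $f$ be any $C^4$ potential with $\nabla f(x^*)=0$ and Hessian $-A$ at $x^*$, so that $x^*$ is a nondegenerate saddle with $n-4$ ascent directions. Let $\alpha,\gamma,\mu>0$ and $\beta\ge0$, and let $\mathcal T$ satisfy Assumption 1.

Then every neighborhood of $(x^*,0)$ in $\mathbb X\times\mathbb{TX}$ contains a set $\Omega$ of positive measure with the following property. From each point of $\Omega$, the solution of (EDIM) and (FOPM) is unique, its best responses run through all strategies cyclically, and

$$C^{-1}\le e^{\sigma t}|x(t)-x^*|\le C,\qquad C^{-1}\le e^{2\sigma t}|p(t)|\le C,\qquad t\ge0.\tag{7}$$

Here $\sigma=(\alpha+\mu)/3$, and $C$ is uniform on $\Omega$.

**Proof:** We follow solutions backward from the tori at a late time, and then bound the volume they occupy at time $\tau_0$.

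*One revolution.* To a state $(P,Z)\in\Sigma$ at time $\tau$, assign $\varrho:=\mathcal E_\varepsilon(P,Z)^{1/2}$ and $\delta:=\varrho\varepsilon$. Let $w$ be the coordinates of $(\varrho^{-2}P,\varrho^{-1}Z)$ on $\Sigma\cap\{\mathcal E_\delta=1\}$. By (4), the frozen return map is $(\varrho,w)\mapsto(\varrho,\Phi_\delta(w))$.

Choose a small ball $W$, and consider $w\in W$, $\varrho\in[\frac12,2]$ and large $\tau$. The preceding revolution of the frozen system stays close to a dilate of $\Gamma$, and its $n$ switches are uniformly transversal. Over a bounded time, Proposition 2 shows that the field in (3) differs from the frozen field by $O(\tau^{-2})$ for each fixed $y$.

Apply Gronwall's inequality between switches and transversality at each switch. The solution of (3) then continues backward to a previous visit to $\Sigma$, at a time $\tau^-$, with

$$\frac1{C_1}\le\tau-\tau^-\le C_1,\qquad|\varrho^--\varrho|+|\delta^--\delta|+|w^--\Phi_\delta^{-1}(w)|\le\frac{C_1}{\tau^2}.\tag{8}$$

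We may also assume that $\delta\le C_1/\tau$. This arc lies in a fixed compact set $\mathcal C$ on which $P\ne0$ and $Z\ne0$. At each switch, $P_{k+1}-P_k$ is $C^1$ with positive derivative, so the tie lasts a single instant. Solutions along the arc are therefore unique in both time directions.

*Backward confinement.* Take $\Lambda$, $L$ and $\mathcal K$ from Lemma 1. By c) and (8), the values of $\Lambda(w,\delta)$ at consecutive visits satisfy
$$\Lambda^-\le\Lambda+L\Lambda^3+C_2\tau^{-2}$$
for a constant $C_2$. Set $M:=\max\{2C_1C_2,\,LC_1\}$. Take $\tau_0>C_1$ large enough for (8) to hold when $\tau\ge\tau_0$, and for
$$\frac{LM^3}{\tau_0}\le C_2,\qquad\frac M{\tau_0-C_1}<1,\qquad\frac{C_1^2}{\tau_0-C_1}<\frac12.$$

Consider a solution that visits $\Sigma$ at some time $\tau\ge\tau_0$ with $w\in\mathcal K$ and $\varrho\in[1,\frac32]$. At that visit, $\Lambda\le L\delta\le M/\tau$. This bound passes from each visit at a time $\tau\ge\tau_0$ to the preceding one, since
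$$\Lambda^-\le\frac M\tau+\frac{2C_2}{\tau^2}\le\frac M\tau+\frac M{C_1\tau^2}\le\frac M{\tau^-}<1.$$
By a), $w^-\in W$. Also $C_1\tau^{-2}\le C_1^2(1/\tau^--1/\tau)$, so the total change in $\varrho$ is less than $\frac12$. The induction therefore continues, and the solution stays in $\mathcal C$ back to time $\tau_0$.

*Volume.* Fix a small $\Delta>0$. For each integer $N>\tau_0$, consider the solutions that cross $\Sigma$ during $[N,N+\Delta]$ with $w\in\mathcal K$ and $\varrho\in[1,\frac32]$. Both the area of this part of $\Sigma$ and the speed normal to it are bounded below, independently of $N$. The states of these solutions at time $N$ therefore fill a volume bounded below, independently of $N$.

Between switches, the field in (3) is Lipschitz and its divergence is that of $(\mathcal R_1,\mathcal R_2)$, which is $O(\tau^{-2})$. Switches preserve volume, because the component of the field normal to $\{P_k=P_{k+1}\}$ is continuous. Transport from time $N$ to time $\tau_0$ thus changes volume by a factor of at least $e^{-C_3/\tau_0}$, with $C_3$ independent of $N$.

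Hence the sets $\Omega_N\subset\mathcal C$ of states at time $\tau_0$ have measures bounded below by a positive constant. Since $\mathcal C$ has finite measure, $\limsup_N\Omega_N$ has positive measure.

Each point of this set belongs to $\Omega_N$ for arbitrarily large $N$. Its solution is therefore unique, switches cyclically, and stays in $\mathcal C$ for all $\tau\ge\tau_0$. Let $\Omega$ be the image of this set under (2) at $t=0$. For large $\tau_0$, both $|P|$ and $|\tilde Z|$ are bounded above and away from zero along these solutions, which gives (7). Finally, $\Omega$ lies within $O(1/\tau_0)$ of $(x^*,0)$. $\square$

For almost every $\kappa$ in an interval, Theorem 1 and both parts of Proposition 1 apply to the same affine game (5). Without smoothing, the states that best response carries to its worst equilibrium form a set of dimension at most three. With smoothing at any rate, the basin of that equilibrium has positive measure.

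**Corollary 1.** Let $(A,x^*)$ be good, $\alpha,\gamma,\mu>0$ and $\beta=0$. There is a $C^\infty$ potential, equal to $-\frac12(x-x^*)^\top A(x-x^*)$ near $x^*$, with the following property. For $p(0)=0$ and all $x(0)$ in a subset of $\mathbb X$ of positive measure, the solution is unique and $x(t)\to x^*$.

**Proof:** Apply Theorem 1 to the quadratic potential $f$, and let $(\bar x,\bar p)$ start at a density point of $\Omega$ that belongs to $\Omega$. The path $\bar x$ is polygonal. Choose a small closed ball $\mathbb B$ centered at $x^*$ whose boundary this path crosses only transversally and away from switches. Let $(x^\circ,p^\circ)$ be the state at the last crossing time $t^\circ$, with $\mathfrak B(p^\circ)=\{e_k\}$.

The time-$t^\circ$ image $\Omega^\circ$ of $\Omega$ has positive measure in every neighborhood of $(x^\circ,p^\circ)$. Fix any compact set disjoint from $\mathbb B$. By continuity and (7), solutions from points of $\Omega^\circ$ close enough to $(x^\circ,p^\circ)$ never visit it. Changing $f$ on such a set does not affect them.

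For small $T$, the segment $\hat x(t):=e_k+e^{-\alpha t}(x^\circ-e_k)$, $-T\le t<0$, lies in the interior of $\mathbb X$ and outside $\mathbb B$. Use a smooth cutoff to join $(t+T)p^\circ$ near $t=-T$ to $\bar p(t^\circ+t)$ near $t=0$. By convexity, the resulting path $\hat p$ has $\mathfrak B(\hat p(t))=\{e_k\}$ for $t>-T$.

A gradient can be prescribed freely along a segment. So there is a smooth $f_0$, with $f_0-f$ supported away from $\mathbb B$, such that
$$\gamma\nabla f_0(\hat x)=\dot{\hat p}+\mu\hat p.$$
Under $f_0$, the unique solution from $(\hat x(-T),0)$ reaches $(x^\circ,p^\circ)$ after time $T$.

Likewise, choose smooth $u_j$ supported away from $\mathbb B$ with $\nabla u_j(\hat x(t))=b(t)v_j$. Here $b\ge0$ is a nonzero bump function on $(-T,0)$, and the $v_j$ form a basis of $\mathbb{TX}$. For the potential $f_0+\sum_js_ju_j$ and $p(0)=0$, consider the map $(x(0),s)\mapsto(x(T),p(T))$.

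At $(\hat x(-T),0)$, its derivative is block triangular with invertible diagonal blocks. It is therefore a local diffeomorphism, and the preimage of $\Omega^\circ$ has positive measure in every neighborhood of that point. Fubini's theorem supplies a suitable $s$. $\square$

**Remark 1.** The rate in (7) does not reveal that the limit is a saddle. Suppose that $A$ is positive definite. For large $\tau$ and on bounded sets, $\mathcal E_\varepsilon$ is comparable to $|P|+|Z|^2$, and its derivative along (3) is $O(\tau^{-2})$. Given an initial condition close to but different from $(x^*,0)$, choose $\tau_0$ so that $|P|+|\tilde Z|^2=1$. Then $\tau_0$ is large and the energy stays nearly constant. Thus $|x-x^*|^2+|p|$ again has exact order $e^{-2\sigma t}$.

**Remark 2.** Lemma 1 and Theorem 1 of [1] infer from the integrability of $p^\top\dot x$ that the distance from $x(t)$ to $\mathfrak B(p(t))$ tends to zero. In Corollary 1, $x(t)$ tends to an interior point while $\mathfrak B(p(t))$ is a vertex or an edge for all $t>0$. That inference therefore fails; it would require lower semicontinuity of $\mathfrak B$. The conclusions in [1] that $p^\top\dot x$ is integrable and tends to zero are unaffected.

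## VI. Numerical Example

Take $n=8$, so that $c_1=-c_3=1/\sqrt2$, $c_2=0$ and $\kappa^*\approx0.4268$. Equation (6) becomes
$$h(c)=\frac{c+\frac12-c_1}{(c-c_1)^2}+\frac\kappa{1+c}-2\eta\left[\frac{c+1}{c^2}+\frac{c+\frac12+c_1}{(c+c_1)^2}\right].$$
For $\kappa=0.425$ and $\eta=10^{-7}$, its rounded values and its limits at the poles are as follows.

| $c$ | $-0.9$ | $c_3$ | $-0.5$ | $-0.07$ | $-0.025$ | $c_2$ | $0.3$ |
|---|---|---|---|---|---|---|---|
| $h(c)$ | $3.8$ | $-\infty$ | $0.36$ | $-0.0019$ | $0.0025$ | $-\infty$ | $0.89$ |

The six sign changes are those found in Proposition 4. All twelve nontrivial multipliers lie on the unit circle, although the potential increases along four of the seven principal directions at $x^*$.

## VII. Conclusions

We have shown that best response and payoff smoothing together can select a nondegenerate saddle with positive probability, for every smoothing rate and every positive best response weight. Almost sure convergence to local maximizers of the potential therefore cannot hold throughout the framework of [1].

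Our construction needs an even number $n\ge8$ of strategies and ascent curvatures that are small relative to the descent curvatures. It gives no explicit lower bound on the measure of the basin. The smallest possible $n$ and the effect of a feedthrough term remain open.
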